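\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{parskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\Lavg}{L_{\mathrm{avg}}}
\newcommand{\Ybar}{\overline{Y}}
\newcommand{\TTE}{\mathrm{TTE}}
\newcommand{\est}{\widehat{\mathrm{TTE}}_{\mathrm{PI}}}
\newcommand{\Yobs}{Y_{i,t}^{\mathrm{obs}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
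\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{One Coupling Yields the Variance Bounds for\\ Staggered Rollout Designs Under Unknown Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a treatment spills over along an unknown network, its total effect can still be estimated by treating the population in stages and extrapolating the average outcome. Cortez, Eichhorn and Yu proved that this estimator is unbiased under low-order interactions, and they bounded its variance under Bernoulli and completely randomized rollouts by expanding it over pairs of individuals, rounds and interactions. We give a short, elementary proof that covers both designs at once. It rests on one observation: conditioning on a set of $s$ individuals being treated requires changing at most $2s$ assignments, and so moves the average outcome very little. The proof also gives a stronger theorem. The variance is at most linear, rather than quadratic, in the maximum degree, and the extra term previously needed for complete randomization disappears.
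\end{abstract}

\section{Introduction}
\label{sec:intro}

In many experiments, treating one person changes the outcomes of others. A new messaging feature reaches the contacts of those who receive it, and a vaccine protects people who were never offered one. Under such \emph{network interference}, comparing treated and untreated individuals gives a biased picture of the \emph{total treatment effect} ($\TTE$), the change in the average outcome between treating nobody and treating everybody. Most remedies use the network, which the experimenter may be unable to observe.

Cortez, Eichhorn and Yu \cite{CEY22} showed that a \emph{staggered rollout} makes the network unnecessary. If each interaction involves at most $\beta$ treatments, then the expected average outcome is a polynomial of degree at most $\beta$ in the treatment level, and measurements at $\beta+1$ levels can be extrapolated to full treatment. Their main result (Theorems 2 and 3 of \cite{CEY22}, one for each design) says that this estimator is unbiased and bounds its variance. Unbiasedness is immediate from interpolation, so the work lies in the variance bound. This paper simplifies that step.

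\paragraph{Related Work.}
The estimator originates with Yu, Airoldi, Borgs and Chayes \cite{YABC22} for $\beta=1$. Variance bounds under interference have mainly been obtained in two ways.

One approach sums covariances over pairs of individuals, separating the pairs with a common neighbor from the rest \cite{KAR26,SAH21}. Under Bernoulli design the remaining pairs are independent. Under complete randomization they are dependent, and their covariances need a separate estimate.

A second approach treats the estimator as a function of the assignment and applies a general inequality. Examples are the Efron--Stein inequality \cite{ES81}, the Poincar\'e inequalities that Park and Wager \cite{PW26} use for variance estimation under interference, and the concentration theorem of Pemantle and Peres \cite{PP14}. Our Lemma~\ref{lem:one-round} could be deduced from Poincar\'e inequalities, but for complete randomization this would import a spectral gap computation. We prove it directly.

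The closest work is \cite{CEY22} itself, which takes the first approach. Its proof bounds a sixfold sum over pairs of individuals, rounds and monomials (Lemma 6 there). For complete randomization it adds a computation of joint treatment probabilities across rounds and an estimate for ratios of falling factorials (Lemma 8 there). A later paper of the same authors \cite{CEY25} treats two-stage rollouts with nonnegative coefficients. Its one-stage specialization (Remark 4.5 there) gains a factor of the treatment budget and remains quadratic in the degree.

Our tool, realizing a conditional distribution by a small edit of an unconditional sample, is the standard construction of a size-bias coupling in Stein's method \cite{BHJ92,GR96}. Its use for computing variances is also standard; see the survey \cite{Ross11}. The model, the estimators, the proof of unbiasedness, and the idea of conditioning on realized treatment counts all come from \cite{CEY22}.

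\paragraph{Contributions.}
We prove the main result of \cite{CEY22} by one argument for both designs. The triangle inequality for standard deviations reduces the problem to a single round, so correlations between rounds never enter. Within a round, the coupling bounds the covariance of one monomial with the \emph{entire} average outcome, so pairs of individuals and pairs of monomials never enter either. The argument uses no outside variance inequality and no asymptotic estimate. It replaces the squared maximum degree in the bound by the maximum out-degree, a dependence that cannot be improved. We also recover the guarantee of \cite{CEY22} for the estimator based on realized treatment counts.

\section{Setup}
\label{sec:setup}

We use the model of \cite{CEY22}. Each individual $i\in[n]$ has an unknown in-neighborhood $\cN_i\subseteq[n]$ containing $i$. Put $\din=\max_i|\cN_i|$, $\dout=\max_j|\{i:j\in\cN_i\}|$ and $d=\max\{\din,\dout\}$. An assignment $\bz\in\{0,1\}^n$ produces outcomes $Y_i(\bz)$, and we write
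\[
  \Ybar(\bz)=\frac1n\sum_{i=1}^n Y_i(\bz),
  \qquad
  \TTE=\Ybar(\mathbf 1)-\Ybar(\mathbf 0).
\]
The monomial $z_\cS=\prod_{j\in\cS}z_j$ indicates that all of $\cS$ is treated.

\begin{assumption}[Low-Degree Neighborhood Interference]
\label{as:model}
For an integer $\beta\ge1$, we have $Y_i(\bz)=\sum_{\cS}c_{i,\cS}\,z_\cS$, where the real coefficient $c_{i,\cS}$ is zero unless $\cS\subseteq\cN_i$ and $|\cS|\le\beta$.
\end{assumption}

The size of the outcomes and the influence of individual $j$ are measured by
\[
  Y_{\max}=\max_i\sum_\cS|c_{i,\cS}|,
  \qquad
  L_j=\sum_{i}\sum_{\cS\ni j}|c_{i,\cS}|.
\]
Thus changing $z_j$ moves $\Ybar$ by at most $L_j/n$. The largest and the average influence satisfy
\begin{equation}
\label{eq:L}
  L_{\max}:=\max_j L_j\le\dout Y_{\max},
  \qquad
  \Lavg:=\frac1n\sum_j L_j=\frac1n\sum_{i,\cS}|\cS|\,|c_{i,\cS}|\le\beta Y_{\max}.
\end{equation}

\paragraph{Randomized Experiment Design.}
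Let $\cD_x$ be the distribution of the assignment at treatment level $x\in[0,1]$. Under \emph{Bernoulli design}, individuals are treated independently with probability $x$. Under \emph{completely randomized design}, $k=xn$ is an integer and the treated set is a uniform $k$-subset of $[n]$. We set $\kappa=1$ for the first design and $\kappa=2$ for the second.

A rollout with levels $0=x_0<x_1<\dots<x_\beta\le1$ consists of assignments $\bz^t\sim\cD_{x_t}$ for $t=0,\dots,\beta$, all from the same design. Its smallest step is $\Delta_\bx=\min_{t\ge1}(x_t-x_{t-1})$. The two staggered rollouts of \cite{CEY22} can be generated from independent uniform variables $u_1,\dots,u_n$ on $[0,1]$. In round $t$, BRD$(\bp)$ treats those $j$ with $u_j\le p_t$, and CRD$(\bk)$ treats the $k_t$ individuals with the smallest $u_j$. Their levels are $\bx=\bp$ and $\bx=\bk/n$.

\begin{assumption}[Observation Noise]
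\label{as:noise}
The measurements are $\Yobs=Y_i(\bz^t)+\eps_{i,t}$, where the errors have mean $0$ and variance $\sigma^2$, and are independent of each other and of the assignments.
\end{assumption}

This includes the Gaussian noise of \cite{CEY22}. Both assumptions are in force throughout.

\section{Variance of Graph Agnostic Estimators under Staggered Rollout}
\label{sec:results}

We first recall why extrapolation works. For $\bz\sim\cD_x$, the expectation of $z_\cS$ under the two designs is, respectively,
\[
  x^{|\cS|}
  \qquad\text{and}\qquad
  \prod_{r=0}^{|\cS|-1}\frac{xn-r}{n-r}.
\]
Each is a polynomial in $x$ of degree $|\cS|$. Hence, for either design, there is a polynomial $F$ of degree at most $\beta$ with $\E_{\cD_x}[\Ybar(\bz)]=F(x)$. Levels $0$ and $1$ treat nobody and everybody, so $\TTE=F(1)-F(0)$.

\begin{definition}[Polynomial Interpolation Estimator \cite{CEY22}]
Given levels $0=x_0<\dots<x_\beta\le1$, let
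\[
  \ell_t(x)=\prod_{s\ne t}\frac{x-x_s}{x_t-x_s},
  \qquad
  w_t=\ell_t(1)-\ell_t(0),
  \qquad
  \est(\bx)=\sum_{t=0}^\beta w_t\cdot\frac1n\sum_{i=1}^n\Yobs .
\]
If two levels coincide, the estimator is defined to be $0$.
\end{definition}

By Lagrange's formula, every polynomial $G$ of degree at most $\beta$ satisfies
\begin{equation}
\label{eq:lagrange}
  \sum_{t=0}^\beta w_t\,G(x_t)=G(1)-G(0).
\end{equation}
The cost of extrapolating is measured by $W(\bx)=\sum_{t=1}^\beta|w_t|$.

\subsection{Theoretical Results and Discussion}

All constants in our $O(\cdot)$ bounds are absolute.

\begin{theorem}
\label{thm:main}
Consider a rollout with levels $\bx$ under either design, with arbitrary dependence between rounds, and let $v=\max_t x_t(1-x_t)$. The estimator $\est(\bx)$ is unbiased, and
\begin{equation}
\label{eq:main}
  \Var\big[\est(\bx)\big]
  \;\le\;\frac{W(\bx)^2}{n}\big(\kappa v\,L_{\max}\Lavg+2\sigma^2\big)
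  \;\le\;\frac{4\dout Y_{\max}^2+8\sigma^2}{n}\,\Delta_\bx^{-2\beta}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{ap:main}. Since $\dout\le d^2$ and $\beta\ge1$, taking $\bx=\bp$ and $\bx=\bk/n$ gives the main result of \cite{CEY22} as stated there.

\begin{corollary}[Theorems 2 and 3 of \cite{CEY22}]
Let $p_0=0$, $k_0=0$ and $\Delta_\bk=\min_{t\ge1}(k_t-k_{t-1})$.
\begin{itemize}
\item Under \emph{BRD}$(\bp)$, $\est(\bp)$ has mean $\TTE$ and variance
\[
  O\Big(\tfrac{d^2\beta^2}{n}Y_{\max}^2\Delta_\bp^{-2\beta}+\tfrac{\sigma^2\beta}{n}\Delta_\bp^{-2\beta}\Big).
\]
\item Under \emph{CRD}$(\bk)$, $\est(\bk/n)$ has mean $\TTE$ and variance
\[
  O\Big(\beta^2Y_{\max}^2\big(\tfrac{d^2}{n}+\tfrac{\beta^2}{k_1}\big)\big(\tfrac{n}{\Delta_\bk}\big)^{2\beta}+\tfrac{\sigma^2\beta}{n}\big(\tfrac{n}{\Delta_\bk}\big)^{2\beta}\Big).
\]
\end{itemize}
\end{corollary}

In a Bernoulli rollout one may instead interpolate at the realized fractions $\hat k_t/n$, where $\hat k_t=\sum_jz_j^t$. The next result, proved in Appendix~\ref{ap:counts}, implies Theorem 5 of \cite{CEY22} and holds for every $n$.

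\begin{theorem}
\label{thm:counts}
Under \emph{BRD}$(\bp)$ with $p_0=0$, the estimator $\est(\hat\bk/n)$ has absolute bias at most $\beta e^{-n\Delta_\bp}|\TTE|$ and variance
\[
  O\Big(\frac{\dout Y_{\max}^2+\sigma^2}{n}\,\Delta_\bp^{-2\beta}\Big).
\]
\end{theorem}

\paragraph{Discussion.}
For fixed levels and bounded $Y_{\max}$ and $\sigma$, these estimators are consistent whenever $\dout=o(n)$, whatever the in-degrees. The bounds of \cite{CEY22} require $d=o(\sqrt n)$. For the uniform schedule $x_t=tp/\beta$ with budget $p$, inequality \eqref{eq:W} below gives $W(\bx)^2\le(2e/p)^{2\beta}$, in place of the factor $(\beta/p)^{2\beta}$.

The first bound in \eqref{eq:main} has the right order in $\dout$, $n$ and $p$. Divide the population into groups of size $m$, choose a leader in each, and let $Y_i(\bz)=z_j$, where $j$ leads the group of $i$. Then $\dout=L_{\max}=m$ and $Y_{\max}=\Lavg=1$. Under BRD$(\bp)$ with the uniform schedule and $\sigma=0$, the estimator is the average of $n/m$ independent copies of $\sum_{t\ge1}w_t\Ind(u\le p_t)$, with $u$ uniform on $[0,1]$. This variable has mean $1$ and equals $w_\beta$ when $p_{\beta-1}<u\le p_\beta$. The variance of the estimator is therefore at least $\frac mn\big(\frac p\beta w_\beta^2-1\big)$. For fixed $\beta$ and $p\to0$, both this quantity and our bound have order $mp^{1-2\beta}/n$.

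For $\beta=1$ we have $W(\bx)=1/x_1$. Since $\Lavg\le L_{\max}$, Theorem~\ref{thm:main} then contains the sharper Bernoulli bound $\frac{1-p}{np}L_{\max}^2+\frac{2\sigma^2}{np^2}$, which has a separate proof in \cite[Corollary 4]{CEY22}. It gives the completely randomized half of that corollary up to a factor of $2$.

\section{Conclusion}

The variance guarantees for staggered rollouts follow from two facts: no single assignment moves the average outcome much, and a small set can be forced into treatment by changing few assignments. The proof of Lemma~\ref{lem:one-round} uses only the marginal treatment probabilities and the second fact about the design. It would be natural to try the same argument on other designs, such as the clustered two-stage rollouts of \cite{CEY25}.

\appendix

\section{Variance Calculations}

\subsection{Bernoulli and Completely Randomized Treatment}
\label{ap:main}

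The proof needs one lemma, which concerns a single round.

\begin{lemma}
\label{lem:one-round}
If $\bz\sim\cD_x$, then $\Var\big[\Ybar(\bz)\big]\le\kappa\,x(1-x)\,L_{\max}\Lavg/n$.
\end{lemma}

\begin{proof}
Fix a nonempty set $\cS$ with $\Pr(z_\cS=1)>0$. Form $\bz'$ from $\bz$ by treating the untreated members of $\cS$. Under complete randomization, also move equally many treated individuals outside $\cS$, chosen uniformly, to control; there are enough of them because $|\cS|\le k$.

Then $\bz'$ has the law of $\bz$ given $z_\cS=1$. Under Bernoulli design this holds by independence. Under complete randomization, the individuals outside $\cS$ treated by $\bz'$ form a set of size $k-|\cS|$ whose law is invariant under permutations of $[n]\setminus\cS$, and is therefore uniform.

In expectation $\kappa(1-x)|\cS|$ coordinates are changed, and each change moves $\Ybar$ by at most $L_{\max}/n$. Since $\Pr(z_\cS=1)\le x$,
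\[
  \big|\Cov\big[z_\cS,\Ybar(\bz)\big]\big|
  =\Pr(z_\cS=1)\,\big|\E\big[\Ybar(\bz')-\Ybar(\bz)\big]\big|
  \le\kappa\,x(1-x)\,|\cS|\,\frac{L_{\max}}{n}.
\]
For every other $\cS$, the variable $z_\cS$ is constant and the covariance is $0$. Hence, by the formula for $\Lavg$ in \eqref{eq:L},
\[
  \Var\big[\Ybar(\bz)\big]
  =\frac1n\sum_{i,\cS}c_{i,\cS}\Cov\big[z_\cS,\Ybar(\bz)\big]
  \le\kappa\,x(1-x)\,\frac{L_{\max}\Lavg}{n}.
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:lagrange}, the estimator has mean $\sum_tw_tF(x_t)=F(1)-F(0)=\TTE$.

Write $W=W(\bx)$. As $\bz^0=\mathbf 0$ is deterministic, the triangle inequality for standard deviations and Lemma~\ref{lem:one-round} give
\[
  \sd\Big[\sum_{t=0}^\beta w_t\Ybar(\bz^t)\Big]
  \le\sum_{t=1}^\beta|w_t|\,\sd\big[\Ybar(\bz^t)\big]
  \le W\sqrt{\kappa v\,L_{\max}\Lavg/n}.
\]
Taking $G=1$ in \eqref{eq:lagrange} shows that $|w_0|\le W$, so the independent noise adds $\frac{\sigma^2}{n}\sum_tw_t^2\le2\sigma^2W^2/n$ to the variance. This proves the first inequality in \eqref{eq:main}.

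For $t\ge1$ we have $\ell_t(0)=0$, because $x_0=0$. Using $|1-x_s|\le1$ and $|x_t-x_s|\ge|t-s|\Delta_\bx$,
\begin{equation}
\label{eq:W}
  W\le\sum_{t=1}^\beta\prod_{s\ne t}\frac1{|x_t-x_s|}
  \le\sum_{t=1}^\beta\frac{\Delta_\bx^{-\beta}}{t!\,(\beta-t)!}
  \le\frac{2^\beta}{\beta!}\,\Delta_\bx^{-\beta}.
\end{equation}
The second inequality in \eqref{eq:main} now follows from \eqref{eq:L} and $\kappa v\le\frac12$, since $(2^\beta/\beta!)^2\le4$ and $\beta(2^\beta/\beta!)^2\le8$ (both sequences are maximal at $\beta=2$).
\end{proof}

\subsection{Interpolation at Realized Treatment Counts}
\label{ap:counts}

Theorem~\ref{thm:counts} follows from Theorem~\ref{thm:main} by conditioning on the counts. To average the resulting weights we use a standard bound on inverse moments. We write $\|Z\|_r=(\E|Z|^r)^{1/r}$.

\begin{lemma}
\label{lem:binomial}
If $X\sim\mathrm{Binom}(n,q)$ with $q>0$, and $r\ge1$ is an integer, then $\|n/(X+r)\|_r\le1/q$.
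\end{lemma}

\begin{proof}
Let $X'\sim\mathrm{Binom}(n+r,q)$, and sum the following over $a=0,\dots,n$:
\[
  \Big(\frac{nq}{a+r}\Big)^r\Pr(X=a)
  \le\frac{(n+1)\cdots(n+r)}{(a+1)\cdots(a+r)}\,q^r\Pr(X=a)
  =\Pr(X'=a+r).
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counts}]
Write $\Delta=\Delta_\bp$, and let $\cE$ be the event that the counts $\hat k_t$ are distinct. A union bound gives $\Pr(\cE^c)\le\beta(1-\Delta)^n\le\beta e^{-n\Delta}$.

Permuting the individuals preserves both the law of the rollout and the counts. So, given $\hat\bk$, each $\bz^t$ is completely randomized, and Theorem~\ref{thm:main} applies whenever $\cE$ holds. The conditional mean of the estimator is thus $\TTE\cdot\Ind(\cE)$, which gives the bias bound. Let $\widehat W$ equal $W(\hat\bk/n)$ on $\cE$ and $0$ elsewhere. By the law of total variance, \eqref{eq:L} and \eqref{eq:main},
\begin{equation}
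\label{eq:total}
  \Var\big[\est(\hat\bk/n)\big]
  \le\TTE^2\Pr(\cE^c)+\frac{\beta\dout Y_{\max}^2+4\sigma^2}{2n}\,\|\widehat W\|_2^2 .
\end{equation}
Since $|\TTE|\le Y_{\max}$ and $\beta\Delta\le1$, the first term is at most $Y_{\max}^2\beta/(n\Delta)\le Y_{\max}^2\Delta^{-2\beta}/n$.

For the second term, fix $s\ne t$ and put $h=|t-s|\le\beta$. The variable $X_{s,t}=|\hat k_t-\hat k_s|$ is binomial with $n$ trials and success probability at least $h\Delta$. On $\cE$ we have $X_{s,t}\ge h$, and hence $X_{s,t}+2\beta\le(3\beta/h)X_{s,t}$. With the ratio below read as $0$ outside $\cE$, Lemma~\ref{lem:binomial} gives
\[
  \Big\|\frac{n\,\Ind(\cE)}{X_{s,t}}\Big\|_{2\beta}
  \le\frac{3\beta}{h}\,\Big\|\frac{n}{X_{s,t}+2\beta}\Big\|_{2\beta}
  \le\frac{3\beta}{h^2\Delta}.
\]
Now apply the first inequality in \eqref{eq:W}, followed by H\"older's inequality for each product of $\beta$ factors:
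\[
  \|\widehat W\|_2
  \le\sum_{t=1}^\beta\prod_{s\ne t}\frac{3\beta}{(t-s)^2\Delta}
  =\frac{(3\beta)^\beta}{(\beta!)^2\Delta^\beta}\sum_{t=1}^\beta\binom{\beta}{t}^2
  \le\frac{(12e)^\beta}{\beta!}\,\Delta^{-\beta}.
\]
The last step uses $\sum_t\binom\beta t^2\le4^\beta$ and $\beta^\beta\le e^\beta\beta!$. The sequence $\beta(12e)^{2\beta}/(\beta!)^2$ is bounded, so substituting into \eqref{eq:total} completes the proof.
\end{proof}

\end{document}
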